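# Non-Borel admissible sets in control systems with mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the admissible set of a control system with mixed state and input constraints under the smoothness, growth and convexity assumptions of Esterhuizen and Lévine [9], with their rank condition required at every state where the constraints can be strictly satisfied. This set is always analytic in the sense of Suslin, and it is closed if there is only one input or one state. We show that the first statement is optimal. For each $d$ we construct one system with rational coefficients and affine constraints, whose dynamics are affine except for one quadratic polynomial of the inputs, such that every analytic subset of $[0,1]^d$ is the set of admissible points of a cube contained in the barrier. For this system the admissible set is not Borel, on any horizon $T\ge 1$, and admissible controls cannot be chosen as a Borel function of the initial state, even on a certain segment of admissible states. With $C^\infty$ data depending on the given analytic set, two inputs suffice to realise it.

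**Keywords:** mixed constraints, admissible set, barrier, analytic set, nonconvex differential inclusion.

## 1 Introduction

This paper examines the limits of the theory developed in [9], which carries over to *mixed constraints* the results obtained in [7] for pure state and input constraints. Both works study the *admissible set*, formed by the initial states from which the constraints can be respected forever, and a part of its boundary called the *barrier*. Both begin with the closedness of the admissible set. This provides an admissible integral curve from each point of the barrier, and these curves are then described by a minimum principle.

For pure constraints, closedness follows from the convexity of the vectogram $f(x,U)$. In [9] the constraints are moreover assumed convex in the input. These two assumptions do not make the set of *feasible* velocities convex, and it has been known since Filippov [11] that closedness may then be lost. We ask what remains. One might expect that, at least for polynomial data of low degree, the barrier points from which an admissible curve starts still form a reasonable set. We prove that they can form an arbitrary analytic set, as soon as a linear system with affine constraints is given one quadratic polynomial of the inputs.

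Several weaker pathologies are known in control. Reachable sets need not be closed [11] or subanalytic [17], and relaxation can enlarge a constrained region of attraction [13, Appendix C]. Reachability is undecidable for discrete-time linear systems with nonconvex input sets [10]; see [6] for decision problems in continuous time. Recent work on nonregular mixed constraints [4, 8] concerns necessary conditions along a given solution. Non-Borel sets occur among arc components of compact sets [16] and backward limit sets of continuous maps [14], where the set or map may be chosen freely. We know of no earlier non-Borel admissible or reachable set for a polynomial control system.

Our construction borrows three ideas. Infinitely many computation steps are performed in finite time, as by Asarin and Maler [2] and Bournez [5], whose deterministic systems stay within the hyperarithmetical sets. Nondeterminism combined with a non-closed condition leads beyond those sets, as in [1, 12]. Finally, a quadratic penalty enforces a discrete choice, as in [21].

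Under the assumptions of Section 2, our results are the following.

- The admissible set is analytic, and it is closed if the input or the state is scalar (Propositions 3.1 and 3.2). Closedness already fails with two states and two inputs (Section 6.1).
- One quadratic system with affine constraints, in dimension $2d+19$, realises every analytic subset of $[0,1]^d$ inside its barrier (Theorem 5.1). With $C^\infty$ data, each such set is realised with two inputs (Theorem 5.2).
- For the quadratic system, admissibility of a rational state is $\Sigma^1_1$-complete, and there is no Borel synthesis. A quadratic system without state constraints has a non-Borel reachable set (Corollaries 5.1–5.3).

Section 2 fixes the setting and Section 3 contains the positive results. Section 4 represents analytic sets by a differential inclusion, which Section 5 places on a barrier. Examples and conclusions follow in Sections 6 and 7. The classical facts (D1)–(D4) that we use are stated in Appendix A.

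## 2 Constrained Systems and Standing Assumptions

Consider

$$\dot x=f(x,u),\qquad u(t)\in U,\qquad g_i(x(t),u(t))\le 0\quad\text{for a.e. } t,\quad i=1,\dots,p,\tag{1}$$

where $x\in\mathbb R^n$ and $U\subset\mathbb R^m$ is a compact set defined by finitely many convex $C^2$ inequalities $\gamma_j(u)\le0$. Let $\mathcal U$ be the set of measurable controls $[0,\infty)\to U$. As in [9], put

$$\tilde g(x)=\min_{u\in U}\max_i g_i(x,u),\qquad U(x)=\{u\in U: g_i(x,u)\le 0\text{ for all } i\},$$

$$G=\{\tilde g\le 0\},\qquad G_0=\{\tilde g=0\},\qquad G_-=\{\tilde g<0\}.$$

We call the system *standard* if the following hold.

- **(A1)** $f$ and $g$ are $C^2$ on $\mathbb R^n\times U_1$, for some open $U_1\supset U$.
- **(A2)** $|x^Tf(x,u)|\le C(1+\|x\|^2)$ on $\mathbb R^n\times U$.
- **(A3)** $f(x,U)$ is convex for every $x$.
- **(A4$_-$)** At every $(x,u)\in G_-\times U$, the $u$-gradients of those $g_i$ and $\gamma_j$ that vanish there are linearly independent.
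- **(A5)** Each $g_i$ is convex in $u$.

**Remark 2.1.** These are the assumptions of [9], except that the rank condition (A4) is written there for all $x$. In that form it leaves only trivial systems. Indeed, if $x\in G_0$ and $u\in U(x)$, independence gives a direction in which all active constraints decrease, so that $\tilde g(x)<0$, a contradiction. Hence $G=G_-$ is open and closed. If it is nonempty, it equals $\mathbb R^n$, and a partition of unity with (A5) gives a smooth feedback making every state admissible. The examples of [9] violate (A4) on $G_0$, as is noted there, and the closedness argument of [9] does not use it.

## 3 The Admissible Set: General Properties

**Definition 3.1.** For $0<T\le\infty$, $\mathcal A_T$ is the set of initial states for which some $u\in\mathcal U$ satisfies (1) on $[0,T)$. The *admissible set* is $\mathcal A=\mathcal A_\infty$, and the *barrier* is $[\partial\mathcal A]_-=\partial\mathcal A\cap G_-$.

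We write $\Sigma^1_1$ for the *effectively* analytic sets; see (D3).

**Proposition 3.1.** *Under (A1) and (A2), $\mathcal A_T$ is analytic, and an admissible control can be chosen as a universally measurable function of the initial state. If $f$ and $g$ are rational polynomials, $U$ is a rational box, and $T$ is rational or infinite, then $\mathcal A_T$ is $\Sigma^1_1$.*

*Proof.* With the distance $\int_0^\infty e^{-t}\|u-u'\|\,dt$, the space $\mathcal U$ is Polish. By (A2) and Gronwall's lemma, the functions

$$(x(0),u)\longmapsto\int_0^{\min(N,T)}\max\big(0,g_1(x,u),\dots,g_p(x,u)\big)\,dt,\qquad N\in\mathbb N,$$

are continuous. The set $\mathcal A_T$ is the projection of their common zero set, so (D1) applies. For rational data these functions are uniformly computable, with the rational step controls as dense subset, so (D3) applies. ∎

The next statement is Filippov's classical argument.

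**Proposition 3.2.** *Suppose that the system is standard and that $F(x)=f(x,U(x))$ is convex for all $x\in G$. Then every $\mathcal A_T$ is closed. The convexity holds if $g$ does not depend on $u$, if $f$ is affine in $u$, or if $\min(m,n)=1$.*

*Proof.* Admissible curves lie in the closed set $G$. If their initial states converge, a subsequence converges locally uniformly, by (A2) and Ascoli's theorem. Since $F$ is locally bounded, with closed graph and convex values, the limit solves $\dot x\in F(x)$ [3, §1.4]. The lexicographically least $u(t)\in U(x(t))$ with $f(x(t),u(t))=\dot x(t)$ is then an admissible measurable control.

The first two cases follow from (A3) and (A5) respectively. In general $F(x)$ is connected, because $U(x)$ is convex, and this settles $n=1$. If $m=1$, the convex set $f(x,U)$ is the image of a $C^1$ curve, hence a segment or a point. Its connected subset $F(x)$ is therefore convex. ∎

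## 4 Analytic Sets and Polyhedral Inclusions

Fix $d\ge1$, and write $I=[0,1]$ and $\mathbb P=I\setminus\mathbb Q$.

### 4.1 Avoiding a Sequence of Boxes

A *test box* is a product of $d+1$ nonempty closed subintervals of $I$ with rational endpoints. Single points are allowed as intervals.

**Lemma 4.1.** *Every analytic set $S\subset I^d$ is the projection of a relatively closed set $W\subset I^d\times\mathbb P$. Every such $W$ can be written as*

$$W=I^{d+1}\setminus\bigcup_{k\ge1}B_k\tag{2}$$

*with test boxes $B_k$. If $S$ is $\Sigma^1_1$, one can choose $W$ so that the sequence $(B_k)$ is computable.*

*Proof.* Continued fractions identify $\mathbb N^{\mathbb N}$ with $\mathbb P$, and map cylinders to the traces on $\mathbb P$ of intervals with computable rational endpoints. With (D1) this gives $W$. The complement of $W$ in $I^d\times\mathbb P$ is relatively open, so it is a countable union of traces of test boxes. In the $\Sigma^1_1$ case these boxes can be enumerated, by (D3). Adding the boxes $I^d\times\{y\}$ for $y\in I\cap\mathbb Q$ gives (2). ∎

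### 4.2 A Universal Relation

A *half-open relation* on $\mathbb R^\nu$ is a finite union

$$R=\bigcup_i\{(\chi,\chi')\in R_i: h_i(\chi)>0\},\tag{3}$$

where the $R_i\subset[-1,1]^{2\nu}$ are rational polytopes and the $h_i$ are rational affine functions. A *run* is an infinite sequence $(\chi_l)_{l\ge0}$ with $(\chi_l,\chi_{l+1})\in R$ for all $l$.

**Lemma 4.2.** *There is a half-open relation on $\mathbb R^{d+6}$ with the following property. For every $W$ as in (2), there is $b\in I^6$ such that, for all $\xi\in I^d$:*

*(i) a run from $\chi_0=(\xi,b)$ exists if and only if $(\xi,y)\in W$ for some $y$;*

*(ii) in every such run, the first $d+1$ coordinates of $\chi_1$ form a point $(\xi,y)\in W$.*

*If $(B_k)$ is computable, (i) also holds for some rational $b$.*

*Proof.* Write $\chi=(\xi,y,r,e,\alpha,\beta,q)$, with $r\in[-1,1]$ and all other coordinates in $I$. The following *instructions* act on $(\xi,y,r,e)$, leaving unmentioned coordinates unchanged.

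- **idle**: no change.
- **guess**: $y'\in I$ is arbitrary.
- **add**$_\ell$: $r'=(r+\ell(\xi,y))/2$. Here $\ell$ is any affine function whose $d+2$ coefficients belong to $\{0,\pm\frac1{d+2}\}$.
- **store**: $e'=\max(e,r)$ and $r'=0$.
- **test**: allowed only if $e>0$, and then $e'=0$.

There are finitely many instructions, and each has the form (3). Only **test** needs a function $h_i$ other than the constant $1$.

Starting from $r=0$, the instructions **add**$_{\ell_0},\dots,$ **add**$_{\ell_{L-1}}$ produce $r=2^{-L}\sum_j2^j\ell_j(\xi,y)$. By clearing denominators and expanding in base two, we obtain in this way a positive multiple of any rational affine function.

A test box $B$ is the set where certain $2d+2$ such functions are nonpositive. Let $\mathsf w(B)$ be the word that computes and stores each of them and ends with **test**. From $r=e=0$, this word can be executed if and only if $(\xi,y)\notin B$, and it restores $r=e=0$. Hence the infinite word

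$$\mathbf{guess}\ \ \mathsf w(B_1)\ \mathsf w(B_2)\cdots\tag{4}$$

can be executed exactly when the guessed value satisfies $(\xi,y)\in W$.

The coordinates $(\alpha,\beta,q)$ impose this word. Number the instructions $0,\dots,N-1$. When $q=0$, allow instruction $j$ together with

$$\alpha'=2N\alpha-2j\in I,\qquad \beta'=\beta,\qquad q'=0.$$

Different values of $j$ require $\alpha$ to lie in disjoint intervals. So if (4) is $j_0j_1\cdots$, the initial value $\alpha=\sum_{l\ge0}2j_l(2N)^{-l-1}$ forces precisely this word. Taking $b=(0,0,0,\alpha,0,0)$ gives (i) and (ii).

For the last statement, represent the states of the machine in (D4) by distinct rational values $q\in(0,1]$, and its counters $n_1,n_2$ by $\alpha=2^{-n_1}$, $\beta=2^{-n_2}$. A zero test distinguishes $\alpha=1$ from $\alpha\le\frac12$, an increment halves $\alpha$, and a decrement doubles it; likewise for $\beta$. Add each transition of the machine to $R$, together with the instruction that labels it, a blank meaning **idle**. If $(B_k)$ is computable, so is (4). Suitable initial counters then force (4) with idle steps inserted, and the corresponding $b$ is rational. ∎

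### 4.3 Runs in Finite Time

Strict inequalities will be enforced through the following standard property of an absolutely continuous function $z$:

$$\text{the set }\{t: z(t)=0,\ |\dot z(t)|=1\}\text{ has measure zero.}\tag{5}$$

Given a relation (3), define the rational polyhedral cones

$$\hat R_i=\Big\{\big(\rho\,(\chi,1),\ \tfrac{\rho}{16}(\chi',1)\big):\rho\ge0,\ (\chi,\chi')\in R_i\Big\}.$$

Let $\hat h_i$ be the linear function with $\hat h_i(\chi,1)=h_i(\chi)$. Let $\Theta$ be the anticlockwise quarter turn of $\mathbb R^2$, and put $Q_k=\Theta^k[0,\infty)^2$. We use the state

$$\omega=(X,Y,\zeta,z)\in\mathbb R^{\nu+1}\times\mathbb R^{\nu+1}\times\mathbb R^2\times\mathbb R,$$

in which $X$ and $Y$ are registers and $\zeta$ is a clock.

For $k=0,1,2,3$, a pair $(\omega,\dot\omega)$ is of *type $k$* if

$$\zeta\in Q_k,\qquad\dot\zeta=\Theta^k(-2,1),\qquad\dot z=\pm1,$$

and the corresponding condition below holds.

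- Type 0: $\dot X=0$.
- Type 1: $\dot X=\dot Y=0$ and, for some $i$, $(X,Y)\in\hat R_i$ and $|z|\le\hat h_i(X)$.
- Type 2: $\dot Y=0$.
- Type 3: $\dot X=\dot Y=0$ and $X=Y$.

Let $\Gamma$ consist of these pairs, the pair $(0,0)$, and the two *sliding pieces*

$$z=0,\qquad\dot z=\pm1,\qquad(\dot X,\dot Y,\dot\zeta)=0.\tag{6}$$

Then $\Gamma$ is a finite union of closed rational polyhedra. A *solution* is an absolutely continuous curve with $(\omega,\dot\omega)\in\Gamma$ a.e. By (5), a solution uses the sliding pieces only on a null set of times. They will serve to locate the barrier.

Put $\omega_\chi=((\chi,1),0,(1,0),0)$, $t_j=1-2^{-j}$ and $J_j=[t_j,t_{j+1}]$.

**Lemma 4.3.** *(i) If $\omega$ is a solution on $[0,1]$ starting at $\omega_\chi$, then $X(t_{4l})=16^{-l}(\chi_l,1)$ for all $l$, where $(\chi_l)$ is a run from $\chi$.*

*(ii) If there is a run from $\chi$, there is a solution on $[0,\infty)$ starting at $\omega_\chi$, with $\|\omega\|_\infty\le1$, $\|\dot\omega\|_\infty\le9$, and $\omega(t)=0$ for $t\ge1$.*

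*Proof.* (i) In the interior of $Q_k$ the velocity of $\zeta$ is prescribed. Near a point of the positive horizontal axis, it equals $(-2,1)$ or $(1,2)$ almost everywhere. Both vectors point upwards, so $\zeta$ passes at once into the interior of $Q_0$. The other half-axes are treated by rotation. By induction, $\zeta(t_j)=2^{-j}\Theta^j(1,0)$, and $(\omega,\dot\omega)$ is of type $j \bmod 4$ for a.e. $t\in J_j$.

Suppose that $X(t_{4l})=16^{-l}(\chi_l,1)$. Then $X$ keeps this value on $J_{4l}\cup J_{4l+1}$, and $Y$ has a constant value $Y_l$ on $J_{4l+1}\cup J_{4l+2}\cup J_{4l+3}$. Some index $i$ satisfies the type 1 condition on a subset of $J_{4l+1}$ of positive measure. The definition of $\hat R_i$ gives

$$Y_l=16^{-l-1}(\chi_{l+1},1)\quad\text{with}\quad(\chi_l,\chi_{l+1})\in R_i.$$

By (5), $z\ne0$ somewhere on that subset, so $h_i(\chi_l)>0$. Finally $X=Y$ on $J_{4l+3}$, whence $X(t_{4l+4})=Y_l$. This completes the induction.

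(ii) Take $\zeta$ as above. On $J_{4l}$, move $Y$ at constant velocity to $16^{-l-1}(\chi_{l+1},1)$. On $J_{4l+2}$, move $X$ to the same point. Keep each register constant at all other times before $t=1$. Each displacement is at most $\frac{17}{16}16^{-l}$ in the maximum norm and takes time at least $\frac18 16^{-l}$, so the speeds are below $9$.

On each $J_j$, let $z$ be a sawtooth with slopes $\pm1$ and finitely many teeth, vanishing at both ends. On $J_{4l+1}$, take its amplitude below $16^{-l}h_i(\chi_l)>0$, where $i$ is the index used by the run at step $l$. All coordinates tend to $0$ as $t\to1$, and we continue with $\omega=0$. ∎

## 5 The Admissible Points of the Barrier

We can now state our main result. By Proposition 3.1, the class of sets that it realises cannot be enlarged.

**Theorem 5.1.** *Let $d\ge1$ and $n=2d+19$. There is a standard system on $\mathbb R^n$ with rational coefficients, in which $U$ is a box, every $g_i$ is affine in $(x,u)$, and $f$ is affine apart from one quadratic polynomial of $u$ in one component, with the following property. For every analytic set $S\subset I^d$ there is $a\in\mathbb R^{n-d}$ such that*

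*(i) $I^d\times\{a\}\subset[\partial\mathcal A]_-\cap\mathsf{cl}(\mathsf{int}(\mathcal A))$;*

*(ii) $\{\xi\in I^d:(\xi,a)\in\mathcal A_T\}=S$ for every $T\in[1,\infty]$.*

*The point $a$ can be taken rational if and only if $S$ is $\Sigma^1_1$.*

*Proof.* Apply Section 4.3 to the relation of Lemma 4.2, so that $\omega\in\mathbb R^{n-2}$. Write $\Gamma=\Gamma_1\cup\dots\cup\Gamma_K$, with

$$\Gamma_j=\{(\omega,v):\varphi_i(\omega,v)\le0\text{ for all }i\in E_j\}.$$

Here the sets $E_j$ partition $\{1,\dots,M\}$ and the $\varphi_i$ are rational affine functions. After multiplication by a positive rational number, we have $|\varphi_i|\le\frac12$ whenever $\|\omega\|_\infty\le2$ and $\|v\|_\infty\le9$.

*The system.* The state is $x=(\omega,c,s)$ and the input is

$$u=(v,\sigma,w)\in U=[-9,9]^{n-2}\times[0,1]^K\times[-1,1]^M.$$

Define

$$\psi(\sigma,w)=\Big(1-\sum_j\sigma_j\Big)^2+\sum_{j<j'}\sigma_j\sigma_{j'}+\sum_j\sum_{i\in E_j}(w_i+\sigma_j-1)^2.$$

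For $\sigma\ge0$ this polynomial is nonnegative, and its zeros are exactly the $K$ points $(\sigma^j,w^j)$, where $\sigma^j$ is the $j$th unit vector, $w^j_i=0$ for $i\in E_j$, and $w^j_i=1$ otherwise. The dynamics and constraints are

$$\dot\omega=v,\qquad\dot c=s+\psi(\sigma,w),\qquad\dot s=-1,\tag{7}$$

$$\varphi_i(\omega,v)\le w_i\quad(1\le i\le M),\qquad-2\le\omega_k\le2\quad(1\le k\le n-2),\qquad c\le0.\tag{8}$$

*The assumptions.* Conditions (A1), (A2) and (A5) are immediate. The vectogram is the product of a box, the interval of values of $s+\psi$, and a point, so (A3) holds.

Taking all $w_i=1$ shows that $G=\{\|\omega\|_\infty\le2,\ c\le0\}$ and that $G_-$ is its interior. On $G_-$ the pure state constraints are inactive. If the $i$th mixed constraint is active, then $|w_i|\le\frac12$, so it is the only active constraint involving $w_i$. The remaining active gradients are, up to sign, distinct coordinate vectors. Hence (A4$_-$) holds.

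*Proof of (ii).* Choose $W$ and $b$ for $S$ by Lemmas 4.1 and 4.2, and define $a$ by

$$(\xi,a)=\big(\omega_{(\xi,b)},-\tfrac12,1\big).$$

Every integral curve from this state satisfies

$$c(t)=-\tfrac12(1-t)^2+\int_0^t\psi(\sigma,w)\,d\tau.\tag{9}$$

If the curve is admissible on $[0,1)$, then $c(1)\le0$ by continuity, so $\psi=0$ a.e. on $[0,1]$. At almost every such time $(\sigma,w)=(\sigma^j,w^j)$ for some $j$, and (8) gives $(\omega,\dot\omega)\in\Gamma_j$. Lemmas 4.3(i) and 4.2(i) yield $\xi\in S$.

Conversely, let $\xi\in S$ and take the solution of Lemma 4.3(ii). Put $v=\dot\omega$ and $(\sigma,w)=(\sigma^j,w^j)$, where $j=j(t)$ is the least index with $(\omega,\dot\omega)\in\Gamma_j$. This control is measurable, and $\psi=0$ along it. By (9) and the bound on the $\varphi_i$, all the constraints (8) hold on $[0,\infty)$. Thus $(\xi,a)\in\mathcal A$. Since $\mathcal A\subset\mathcal A_T\subset\mathcal A_1$, this proves (ii).

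*Proof of (i).* Let $\xi\in I^d$ be arbitrary, and write $\omega^0=\omega_{(\xi,b)}$. The state $(\omega^0,-\frac12,1)$ belongs to $G_-$. Any increase of its coordinate $c$ makes it inadmissible, as in (9). It therefore suffices to prove that

$$\big(\omega^0,-\tfrac12-\eta,1\big)\in\mathsf{int}(\mathcal A)\qquad\text{for every }\eta>0.$$

Start within a small distance $\varepsilon$ of this point. Since the coordinate $z$ of $\omega^0$ is zero, we can let $z$ oscillate with slopes $\pm1$ in $[-2\varepsilon,2\varepsilon]$, keeping the rest of $\omega$ constant. At almost every time, $(\omega,\dot\omega)$ is within $2\varepsilon$ of one of the sliding pieces (6), say $\Gamma_j$.

Use $\sigma=\sigma^j$, with $w_i=\max(0,\varphi_i(\omega,\dot\omega))$ for $i\in E_j$ and $w_i=1$ otherwise. The mixed constraints hold, and $\psi\le\delta$ for all time, where $\delta=O(\varepsilon^2)$. Consequently

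$$c(t)\le c(0)+(s(0)+\delta)t-\tfrac12t^2\le c(0)+\tfrac12(s(0)+\delta)^2.\tag{10}$$

The right-hand side is negative for small $\varepsilon$, which proves (i).

Finally, if $S$ is $\Sigma^1_1$, Lemmas 4.1 and 4.2 provide a rational $b$, hence a rational $a$. The converse follows from Proposition 3.1. ∎

**Remark 5.1.** The mixed constraints are essential. Under affine constraints on the state alone, (7) is equivalent to a linear system whose input $(v,\psi)$ ranges over a box, and its admissible set is closed and convex.

**Remark 5.2.** The curves constructed for $\xi\in S$ run along the barrier for $t<1$ and touch $G_0$ at the origin, near which $\tilde g(x)=c$. They satisfy the equations of the minimum principle in [9, Theorem 5.1], with adjoint $\lambda(t)=(0,1,1-t)$ and zero multipliers $\mu_i$. Indeed, the Hamiltonian along them reduces to $\psi$. Neither the adjoint nor the endpoint depends on $S$ or $\xi$.

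**Remark 5.3.** On an infinite horizon, accumulation of switchings is not needed. In Section 4.3, replace $(-2,1)$ by $(-1,1)$ and $16$ by $1$. The same proof then relates runs to solutions on $[0,\infty)$, with $J_j=[j,j+1]$. In (7)–(8), omit $s$, use $\dot c=c+\psi$ and $c\le1$, and start at $c=0$. Admissibility again forces $\psi=0$ a.e. The corresponding section of $\mathcal A$ is $S$, and each of its points has an admissible control that is piecewise constant on every bounded interval.

In the following corollaries we take $d=1$, so that $n=21$.

**Corollary 5.1.** *For the system of Theorem 5.1, no $\mathcal A_T$ with $1\le T\le\infty$ is Borel. The set of rational points of $\mathcal A$ is $\Sigma^1_1$-complete.*

*Proof.* Sections of Borel sets are Borel, and $I$ contains a non-Borel analytic set. For the second statement, let $E\subset\mathbb N$ be $\Sigma^1_1$. The set $S=\{1/(k+1):k\in E\}$ is realised with a rational $a$, so $k\mapsto(1/(k+1),a)$ reduces $E$ to admissibility. Proposition 3.1 gives the upper bound. ∎

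The measurability of the selection in Proposition 3.1 cannot be improved to Borel measurability either.

**Corollary 5.2.** *For the same system, there is a segment $I\times\{a\}\subset\mathcal A\cap[\partial\mathcal A]_-$ such that no Borel map $I\to C([0,1],\mathbb R^n)$ assigns to each $\xi$ an admissible curve from $(\xi,a)$. In particular, there is no Borel choice of admissible controls on this segment. Nor is there a Borel feedback $u=k(t,x)$ whose closed loop has, from each of its points, a unique solution on $[0,1]$, that solution being admissible.*

*Proof.* Take $S_0,S_1$ as in (D2), and sets $W_0,W_1$ for them from Lemma 4.1. The set

$$W=\big\{\big(\xi,\tfrac{y+j}2\big):(\xi,y)\in W_j,\ j=0,1\big\}$$

is relatively closed in $I\times\mathbb P$ and projects onto $I$. Choose $b$ satisfying both parts of Lemma 4.2, and the corresponding $a$.

By Lemmas 4.3(i) and 4.2(ii), every admissible curve from $(\xi,a)$ yields a number $y=16X_2(t_4)$ with $(\xi,y)\in W$. A Borel choice of curves would therefore give a Borel set $D=\{\xi:y<\frac12\}$ with $D\subset S_0$ and $I\setminus D\subset S_1$. This contradicts (D2).

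Curves depend continuously on the initial state and the control, which excludes a Borel choice of controls. For a Borel feedback, the closed-loop integral equation defines a Borel set of pairs $(\xi,x(\cdot))$. Under uniqueness this is the graph of a map, which is Borel by (D1). ∎

Filippov's example [11] consists of an integrator and the integral of a quadratic polynomial. The same form in higher dimension gives the following.

**Corollary 5.3.** *There are a rational box $U'$ and a rational quadratic polynomial $\Lambda$ such that, for the system on $\mathbb R^{20}$*

$$\dot\omega=v,\qquad\dot c=\Lambda(\omega,u),\qquad u=(v,\sigma,w')\in U',$$

*with no other constraint, the set reachable from the origin at time $1$ is not Borel.*

*Proof.* Keep the ranges of $v$ and $\sigma$, let $w'\in[0,2]^M$, and put

$$\Lambda=\psi\big(\sigma,\varphi(\omega,-v)+w'\big),\qquad\varphi=(\varphi_1,\dots,\varphi_M).$$

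If $c(1)=0$, then $\Lambda=0$ a.e., so $t\mapsto\omega(1-t)$ is a solution for $\Gamma$. Conversely, the time reversal of a solution from Lemma 4.3(ii) starts at the origin. It is realised with $\Lambda=0$ by $\sigma=\sigma^j$ and $w'=w^j-\varphi(\omega,-v)\in[0,\frac32]^M$. Hence $(\omega_{(\xi,b)},0)$ is reachable exactly when $\xi\in S$. Take $S$ non-Borel. ∎

System (7) has many inputs. For smooth data, we can reach the least number allowed by Proposition 3.2. On the square $[-1,1]^2$, put

$$\psi_0(u)=u_2+\tfrac14(1-u_1^2)(1-u_2^2).\tag{11}$$

For fixed $u_1$, this function increases from $-1$ to $1$, so $u\mapsto(u_1,\psi_0(u))$ maps the square onto itself. If $u_2\ge0$, then $\psi_0(u)\ge0$, with equality only at $u=(\pm1,0)$.

**Theorem 5.2.** *For every analytic $S\subset I^d$, there are a standard $C^\infty$ system with $m=2$, $p=2$ and $n=d+4$, and a point $a\in\mathbb R^4$, for which (i) and (ii) of Theorem 5.1 hold.*

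*Proof.* Take $W$ and $(B_k)$ from Lemma 4.1. Let $Z$ be the set of points $(\xi,y,z,s)$ such that, for every $k\ge1$,

$$2^{-k-1}<s<2^{-k}\quad\Longrightarrow\quad y\in I\ \text{ and }\ |z|\le\operatorname{dist}((\xi,y),B_k).$$

This set is closed, so it is the zero set of a $C^\infty$ function $\kappa$ with values in $[0,\frac12]$. Let $\vartheta\ge0$ be smooth, supported in $[\frac34,1]$, with integral $1$. For $u\in[-1,1]^2$, consider

$$\dot\xi=0,\quad\dot y=\vartheta(s)u_1,\quad\dot z=u_1,\quad\dot c=s+\psi_0(u),\quad\dot s=-1,$$

with the constraints $\kappa(\xi,y,z,s)\le u_2$ and $c\le0$. The vectogram is an affine image of the square, and $G_-=\{c<0\}$. The mixed constraint is never active together with a bound on $u_2$. Thus the system is standard. Take $a=(0,0,-\frac12,1)$.

As in (9), admissibility on $[0,1)$ forces $|u_1|=1$ and $u_2=\kappa=0$ a.e. The coordinate $y$ is constant for $t\ge\frac14$. Applying (5) on each $J_k$, $k\ge1$, gives $y\in I$ and $(\xi,y)\notin B_k$. Hence $\xi\in S$.

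Conversely, let $(\xi,y)\in W$ and keep $u_2=0$. On $[0,\frac14]$, a control $u_1=\pm1$ with one switching reaches this value of $y$. On $[\frac14,\frac12]$, the control $u_1(t)=-u_1(t-\frac14)$ returns $z$ to zero. On each $J_k$, $k\ge1$, use a sawtooth vanishing at both ends, of amplitude below $\operatorname{dist}((\xi,y),B_k)$. For $t\ge1$, take $u_1=1$. This control is admissible, which proves (ii).

For (i), start near $(\xi,0,0,-\frac12-\eta,1)$. Let $u_1$ alternate between $\pm1$ on short intervals of equal length, and take $u_2=\kappa$. Then $y$ and $z$ remain uniformly small. Now $\kappa$ vanishes when $y=z=0$ and when $s\notin(0,\frac12)$, so $\psi_0=\kappa$ is uniformly small as well. Estimate (10) concludes the proof as before. ∎

## 6 Examples

### 6.1 A Planar System

With $\psi_0$ as in (11) and $u\in[-1,1]^2$, consider

$$\dot z=u_1,\qquad\dot c=c+\psi_0(u),\qquad z^2\le u_2,\qquad-\tfrac12\le z\le\tfrac12,\qquad c\le1.$$

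This polynomial system is standard, for the same reasons as in Theorem 5.2. For $0<\eta\le\frac14$, the state $(z,c)=(0,-\eta)$ is admissible. Indeed, a sawtooth with slopes $\pm1$ and $z^2\le\eta$, together with $u_2=z^2$, keeps $c\le-\eta$.

From the origin, $c(t)=\int_0^te^{t-\tau}\psi_0\,d\tau$ stays bounded only if $\psi_0=0$ a.e. This requires $z=0$ and $|\dot z|=1$ a.e., which is impossible. The origin is therefore a point of the barrier that is not admissible.

The example locates the gap in [9, Lemma A.2]. As $\eta\to0$, the admissible curves converge to the constant curve at the origin. Its velocity does belong to $f(0,U)$, as (A3) guarantees. However, the only input producing it is $(0,2-\sqrt5)$, which violates the mixed constraint.

### 6.2 Continued Fractions

Lusin [18] proved that the following analytic set is not Borel: the irrational $\xi\in I$ whose partial quotients contain an infinite subsequence in which each term divides the next. Its definition is $\Sigma^1_1$. For $d=1$, the barrier of (7)–(8) therefore contains a segment with rational endpoints whose admissible points are exactly those with this divisibility property.

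## 7 Conclusion

For standard systems, the admissible set is guaranteed to be closed by the dimensions alone exactly when $\min(m,n)=1$. In general it is analytic, and every analytic subset of a cube occurs as a section inside the barrier, even for affine constraints and a single quadratic nonlinearity. The existence of admissible curves from all barrier points thus needs a further hypothesis, such as convexity of $f(x,U(x))$. That hypothesis holds for control-affine systems, including the examples of [9].

Our systems are specially constructed, and we make no claim about generic data. We have not determined the least state dimension in which a non-Borel admissible set occurs, nor whether two inputs suffice for one when the data are polynomial.

## Appendix A. Facts on Analytic Sets and Counter Machines

**(D1)** [15, §§14, 18, 21] A subset of a Polish space $E$ is *analytic* if it is the projection of a closed subset of $E\times\mathbb N^{\mathbb N}$. If $E'$ is Polish and $H\subset E\times E'$ is closed, the projection of $H$ to $E$ is analytic, and $H$ contains the graph of a universally measurable map defined on that projection (Jankov–von Neumann). The interval $I$ contains non-Borel analytic sets. A map between Polish spaces with Borel graph is Borel.

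**(D2)** (Novikov; see [15, §35].) The interval $I$ contains two disjoint co-analytic sets that no Borel set separates. Equivalently, $I=S_0\cup S_1$ with $S_0,S_1$ analytic, and no Borel set $D$ satisfies both $D\subset S_0$ and $I\setminus D\subset S_1$.

**(D3)** [20, Chapters 3–4] A subset of a recursively presented Polish space $E$ is $\Sigma^1_1$ if it is the projection of an effectively closed subset of $E\times\mathbb N^{\mathbb N}$. Here *effectively closed* means that the complement is the union of a computable sequence of basic open sets. This class is stable under projection along recursively presented Polish spaces and under computable preimages. A set of integers, or of rational vectors, is $\Sigma^1_1$-*complete* if it is $\Sigma^1_1$ and every $\Sigma^1_1$ subset of $\mathbb N$ is its preimage under a computable map.

**(D4)** (Minsky's simulation [19, Chapter 14], applied to a universal program.) For each finite alphabet there is a deterministic, nonhalting two-counter machine, with transitions labelled by letters or blanks, having the following property. Every computable infinite word is emitted from suitable initial counter values, with finitely many blanks before each letter.
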